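# STRONGLY EFFICIENT SIMULATION OF THE MULTIVARIATE NORMAL TAIL WITH A NUMBER OF CONVEX PROGRAMS POLYNOMIAL IN THE EFFECTIVE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cost of mean-shift simulation of the multivariate normal tail grows with the rarity of the event, and exponentially with the number of active constraints. We give a method governed instead by the effective dimension $\tau$: the total variance that a standard normal vector loses when it is conditioned on a convex set or reweighted by a log-concave likelihood. Given an integer $t\ge\max(\tau,1)$, the method estimates the probability to relative error $\varepsilon$ and simulates the conditional law to total variation error $\varepsilon$. It uses $(t/\varepsilon)^{O(1)}$ normal draws, function evaluations, vector operations and exactly solved convex programs, whatever the dimension and the probability. We also bound $\tau$ above and below by expected numbers of active constraints in randomly perturbed programs. For the $d$-dimensional normal tail we show that $\tau$ is at most of order $\ln(2d)\ln(eM)$, where $M$ governs the mixing time of the mean-shift sampler. For a barrier option with $d$ equally spaced monitoring dates, $\tau\le12+4\ln d$ at every strike and barrier.

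## 1 INTRODUCTION

Mills' ratio compares a normal tail probability with the density at the most likely point of the tail. In $d$ dimensions the probability of interest is

$$\ell=\mathbb P(Y\ge l),\qquad Y\sim\mathsf N(0,\Sigma),\tag{1}$$

with $\Sigma$ nonsingular, and the comparison is expressed by the number

$$M=\frac1\ell\exp\Big(-\min_{y\ge l}\tfrac12y^\top\Sigma^{-1}y\Big)\in[1,1/\ell].\tag{2}$$

Suppose that the threshold $l=l(\gamma)$ diverges as $\gamma\uparrow\infty$, with $\Sigma$ fixed. Under the conditions of (Hashorva and Hüsler 2003), $M$ has the order of $\lambda_1\cdots\lambda_{d_1}$, the product of the Lagrange multipliers of the $d_1$ active constraints in (2).

Botev, Mackinlay, and Chen (2017) shift the mean to the minimizer in (2). They obtain an estimator whose relative variance, and a Markov chain whose mixing time, is $O(M)$. They point out that the method deteriorates when many constraints are active. They also call a sampler *strongly efficient* if the length of its run stays bounded as $\gamma\uparrow\infty$. This raises the question of whether strong efficiency can be had at a price that is polynomial in the number of active constraints and otherwise free of the dimension.

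The guarantees known to us do not answer it.

- Minimax tilting (Botev 2017) is strongly efficient for certain thresholds, with $\Sigma$ fixed. The estimators of (Li et al. 2026) and (Wang, Katsevich, and Tong 2026) refine the mean shift by a local expansion at the most likely point.
- General convex integration (Lovász and Vempala 2006, Cousins and Vempala 2018, Kook and Vempala 2025) takes a number of steps polynomial in the full dimension.
- The dimension-free bounds of (Andrieu et al. 2024) require a smooth likelihood, and weaken as it becomes sharper.

In this article we answer the question affirmatively, with active constraints counted after a random perturbation of the threshold. Define the *effective dimension*

$$\tau=d-\operatorname{tr}\big(\Sigma^{-1}\operatorname{Cov}(Y\mid Y\ge l)\big).$$

Our main result, Theorem 4, is that for any integer $t\ge\max(\tau,1)$, both estimation and simulation can be done to accuracy $\varepsilon$ in $(t/\varepsilon)^{O(1)}$ operations. An operation is a normal draw, a function evaluation, a vector operation, or the exact solution of a convex program. The theorem holds for every convex event and every log-concave likelihood.

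We also determine the size of $\tau$. Let $m(s)$ be the expected number of active constraints in (2) when $l$ is replaced by $l-sY$. Theorems 1 and 2 state that

$$\tfrac16\,m(\tfrac12)\le\tau\le4\,m(2),\qquad \tau\le\min\{d,\ 125\ln(2d+2)\ln(eM)\}.$$

The operation count is therefore bounded uniformly in $\gamma$ and $\Sigma$. In every instance it is also polynomial in $\ln d$ and in the *logarithm* of the mean-shift bound $M$.

Several ingredients have precedents. For linear Gaussian models, $\tau$ is the effective dimension of (Agapiou et al. 2017). The quantity $d-m(s)$ is an expected number of degrees of freedom in the sense of (Meyer and Woodroofe 2000). Perturbed optimization is used for sampling in (Bardsley et al. 2014), and likelihood-informed subspaces in (Cui et al. 2014). Klartag and Regev (2011) used hypercontractivity to show that a random subspace samples a set of not too small measure accurately, and Chattopadhyay, De, and Servedio (2019) reduce the dimension of Gaussian polytopes with additive error. Those reductions need more dimensions as the event becomes rarer. Our key step is to show that $4t+2$ perturbed programs identify a subspace outside which the event is no longer very rare.

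Section 2 studies $\tau$. Section 3 constructs an unbiased estimator in the form of a low-dimensional integral, and Section 4 evaluates the integral and proves the main result. We then treat a barrier option, smooth domains and posterior distributions.

## 2 EFFECTIVE DIMENSION OF THE MULTIVARIATE NORMAL TAIL

Throughout, $Z$ is a standard normal vector, $\phi$ is its density in the relevant dimension, and $c,C$ are positive absolute constants.

**Assumption 1 (Convexity)** The function $F:\mathbb R^n\to(-\infty,\infty]$ is convex, lower semicontinuous, and finite on a nonempty open set.

Put

$$\ell=\mathbb Ee^{-F(Z)},\qquad \pi=e^{-F}\phi/\ell,\qquad X\sim\pi,\qquad b=\mathbb EX,\qquad \tau=n-\operatorname{tr}\operatorname{Cov}(X).$$

To recover (1), take $n=d$, write $\Sigma=AA^\top$, and let $F$ be $0$ on $K=\{x:Ax\ge l\}$ and $\infty$ elsewhere.

Define the convex program

$$I(y)=\min_x\big\{\tfrac12|x-y|^2+F(x)\big\},\tag{3}$$

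with minimizer $p(y)$ and residual $u(y)=y-p(y)=\nabla I(y)$. Both $p$ and $u$ are 1-Lipschitz gradients of convex functions. Set

$$x^*=p(0),\qquad m(s)=\mathbb E\operatorname{tr}\nabla u(sZ),\quad s>0.$$

For (1), $p$ is the projection onto $K$, and $\nabla u$ is almost everywhere the orthogonal projection onto the span of the active normals. So $m(s)$ is the count described in Section 1.

For the analysis we center the problem. Let $\bar X=X-b$ and

$$V(y)=F(b+y)+b\cdot y-\mathbb EF(X).$$

Then $\bar X$ has density proportional to $e^{-V}\phi$, and $\mathbb EV(\bar X)=0$. Replacing $F$ by $V$ in (3) gives $\bar p=p-b$, $\bar u=u+b$, and a value $\bar I$ that differs from $I$ by an affine function.

We use the contraction theorem of (Caffarelli 2000). Since $V$ is convex, there is a 1-Lipschitz gradient $T$ of a convex function such that $T(Z)$ has the law of $\bar X$. In particular $\operatorname{Cov}(X)\preceq\mathrm I$. We write $H=\nabla T$ and $v(z)=z-T(z)$, so that $0\preceq H\preceq\mathrm I$. These maps are evaluated at $Z$ unless stated otherwise.

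**Lemma 1 (Basic Estimates)** *Under Assumption 1:*

(a) $V\ge-\tau$ and $V(0)\le0$.

(b) *If $\psi:\mathbb R^n\to[0,1]$ is $C^1$ with bounded gradient, then for all $y$,*
$$\mathbb E\nabla\psi(\bar X)\cdot y\le\tau+\mathbb E[\psi(\bar X)\bar X]\cdot y+V(y)_+.$$

(c) *The number $a=\mathbb E\operatorname{tr}(\mathrm I-H)$ satisfies $\tau/2\le a\le\tau$, and $\mathbb E|v|^2\le\tau$.*

(d) *For $0\le s\le1$,*
$$-\tau\le\mathbb E\bar I(sZ)\le\tau/2,\qquad \mathbb E|\bar u(sZ)|^2\le3\tau,\qquad \mathbb EV(\bar p(sZ))_+\le3\tau/2.$$

Part (a) is a Gaussian counterpart of an inequality of (Fradelizi 1997), with $\tau$ in place of the dimension.

*Proof.* Jensen's inequality gives $V(0)\le0$. Let $V(y)<\infty$ and $x_\delta=(1-\delta)x+\delta y$. A change of variables and convexity give

$$\int\psi e^{-V}\phi\ \ge\ (1-\delta)^n\int\psi(x_\delta)\,e^{-(1-\delta)V(x)-\delta V(y)}\phi(x_\delta)\,dx,$$

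with equality at $\delta=0$. Since $V$ has an affine minorant, we may differentiate under the integral at $\delta=0$. This yields

$$\mathbb E[\nabla\psi(\bar X)\cdot(y-\bar X)]\le\mathbb E\big[\psi(\bar X)\big(n-|\bar X|^2+\bar X\cdot y+V(y)-V(\bar X)\big)\big].\tag{4}$$

Taking $\psi=1$ proves (a). Adding (4) for the pair $(\psi,y)$ to (4) for the pair $(1-\psi,0)$, and using $V(0)\le0$, proves (b).

By the Gaussian Poincaré inequality,
$$n-\tau=\mathbb E|T|^2\le\mathbb E\operatorname{tr}H^2\le n-a.$$
Integration by parts gives $\mathbb E[Z\cdot T]=n-a$, so $\mathbb E|v|^2=2a-\tau$. This proves (c).

The function $\Delta(s)=\mathbb E\bar I(sZ)$ is convex, and $\Delta'(s)=s\,m(s)\ge0$ by integration by parts. Using $T(Z)$ as a candidate in (3), we have for $0\le s\le1$

$$\mathbb E\big[\tfrac12|\bar u(sZ)|^2+V(\bar p(sZ))\big]=\Delta(s)\le\Delta(1)\le\mathbb E\big[\tfrac12|v|^2+V(T)\big]\le\tau/2.$$

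Together with $V\ge-\tau$, this proves (d). □

**Theorem 1 (Effective Dimension and Active Constraints)** *Under Assumption 1,*
$$\tfrac16\,m(\tfrac12)\le\tau\le4\,m(2).$$

*Proof.* For the lower bound, convexity of $\Delta$ and Lemma 1(d) give
$$\tfrac14m(\tfrac12)=\tfrac12\Delta'(\tfrac12)\le\Delta(1)-\Delta(\tfrac12)\le\tfrac32\tau.$$

For the upper bound, let $S(z)=\bar p(2z)$ and $\nabla S=2\Pi$. Then $0\preceq\Pi\preceq\mathrm I$ and $\mathbb E\operatorname{tr}(\mathrm I-\Pi)=m(2)$. The map $T_\delta=(1-\delta)T+\delta S$ is a Lipschitz gradient of a convex function, so almost every point has at most one preimage. With $f$ the density of $\bar X$, the area formula gives $\int f(T_\delta)\det\nabla T_\delta\le1$. Also $f(T)\det H=\phi$ almost everywhere (McCann 1997). By Jensen's inequality,

$$\mathbb E\ln\frac{\det\nabla T_\delta}{\det H}\le\mathbb E\Big[V(T_\delta)-V(T)+\tfrac12|T_\delta|^2-\tfrac12|T|^2\Big].\tag{5}$$

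Since $H^{-1}\succeq2\mathrm I-H$,

$$\frac{\det\nabla T_\delta}{\det H}=\det\big((1-\delta)\mathrm I+2\delta\,\Pi^{1/2}H^{-1}\Pi^{1/2}\big)\ge\det\big((1-\delta)\mathrm I+2\delta\,\Pi^{1/2}(2\mathrm I-H)\Pi^{1/2}\big).$$

The logarithm of the right side is $\delta\,[2\operatorname{tr}\Pi(2\mathrm I-H)-n]+O(\delta^2)$, uniformly in $Z$. Moreover,

$$\operatorname{tr}\Pi(2\mathrm I-H)\ge n-2\operatorname{tr}(\mathrm I-\Pi)+\operatorname{tr}(\mathrm I-H).$$

Use convexity of $V$ in (5), divide by $\delta$, and let $\delta\downarrow0$. We obtain

$$n-4m(2)+2a\le\mathbb E\big[V(S)-V(T)+T\cdot(S-T)\big].$$

The vector $2Z-S$ is a subgradient of $V$ at $S$, so $V(S)-V(T)\le(2Z-S)\cdot(S-T)$. The right side is therefore at most
$$\mathbb E\big[2Z\cdot(S-T)-|S-T|^2\big]\le\mathbb E|Z|^2=n.$$
Hence $\tau\le2a\le4m(2)$. □

Suppose that $\Sigma$ and the active set of (2) are fixed, and that all active multipliers and all inactive slacks diverge with $\gamma$. The perturbation then preserves the active set with probability tending to one, so $m(2)\to d_1$ and $\limsup_\gamma\tau\le4d_1$.

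We next compare $\tau$ with $M$. Building on (Nazarov 2003), Proposition 69 of (De, Nadimpalli, and Servedio 2023) shows that $\frac{d}{ds}\mathbb P(Z\in sK)\big|_{s=1}=O(\ln d)$ for an intersection $K$ of $d\ge3$ half-spaces containing the origin. We need a bound relative to $\mathbb P(Z\in K)$, and obtain it by applying Nazarov's normal-cone argument to faces of all codimensions.

**Lemma 2 (Relative Nazarov Inequality)** *If $K$ is an intersection of at most $d$ closed half-spaces and $q=\mathbb P(Z\in K)>0$, then*

$$\frac{d}{ds}\ln\mathbb P(Z\in sK)\Big|_{s=1}=n-\mathbb E\big[|Z|^2\mid Z\in K\big]\le120\ln(2d)\ln(e/q).$$

*Proof.* The identity follows from $\mathbb P(Z\in sK)=s^n\int_K\phi(sx)\,dx$. Write $\mathbb E_K$ for expectation given $Z\in K$, and set $L=\ln(e/q)$ and $\eta=1/(40\ln(2d))$.

Let $g(x)$ be $x$ minus its projection onto $(1-\eta)K$. Let $E(x)$ be the span of the normals active at that projection. Let $j(x)=\dim E(x)$, and let $Q(x)$ be the squared length of the component of $x$ in $E(x)$. Then $g(x)\in E(x)$, and $\nabla g(x)$ is almost everywhere the projection onto $E(x)$.

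For $x\in K$, the point $(1-\eta)x$ belongs to $(1-\eta)K$. The variational inequality for projections then gives $|g|^2\le\eta\,x\cdot g$. Since $x\cdot g\le|g|\sqrt Q$, we get

$$|g|^2\le\eta\,x\cdot g\le\eta^2Q\qquad\text{on }K.\tag{6}$$

The map $x\mapsto x+g(x)$ is injective and has Jacobian $2^j$. Hence $q\,\mathbb E_K[2^je^{-Z\cdot g-|g|^2/2}]\le1$. By Jensen's inequality and (6),

$$(\ln2)\,\mathbb E_Kj\le L+2\eta\,\mathbb E_KQ.\tag{7}$$

At most $d^i/i!$ subspaces of dimension $i$ can occur as $E(x)$, and $\mathbb Ee^{\chi^2_i/4}=2^{i/2}$. Thus $\mathbb E[e^{Q/4}(2d)^{-j}]\le e$. Restricting to $K$ and applying Jensen's inequality gives
$$\mathbb E_KQ\le4L+4\ln(2d)\,\mathbb E_Kj.$$
Substituting in (7), we find $(\ln2-\frac15)\mathbb E_Kj\le(1+8\eta)L$, so $\mathbb E_Kj\le3L$.

Finally, for $0<\delta<1$ the map $x\mapsto x-\delta g(x)$ is injective, sends $K$ into $(1-\delta\eta)K$, and has Jacobian $(1-\delta)^j$. By (6) it does not increase the norm on $K$. Therefore
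$$\mathbb P\big(Z\in(1-\delta\eta)K\big)\ge q\,(1-\delta\,\mathbb E_Kj).$$
Letting $\delta\downarrow0$ bounds the logarithmic derivative by $3L/\eta$. □

**Theorem 2 (Effective Dimension and Mills' Ratio)** *For the normal tail (1),*
$$\tau\le\min\{d,\ 125\ln(2d+2)\ln(eM)\}.$$
*If $l\ge0$, then also $\tau\le2\ln(1/\ell)$.*

*Proof.* Clearly $\tau\le d$. We use the following fact twice. If a law has density at most $B\phi$ and mean $\mu$, then Jensen's inequality gives $e^{|\mu|^2}\le B\,\mathbb Ee^{\mu\cdot Z}$, so $|\mu|^2\le2\ln B$.

On $K-x^*$ we have $x^*\cdot y\ge0$. Put $K_s=\{y\in K-x^*:x^*\cdot y\le s\}$ and $q_s=\mathbb P(Z\in K_s)$. The density of $X-x^*$ is

$$Me^{-x^*\cdot y}\,\mathbb I\{y\in K-x^*\}\,\phi(y)=M\phi(y)\int_0^\infty e^{-s}\,\mathbb I\{y\in K_s\}\,ds.$$

This is at most $M\phi$, so $|b-x^*|^2\le2\ln M$. It is also a mixture of the laws of $Z$ given $Z\in K_s$, with mixing density $Me^{-s}q_s$. Under the mixing density, $1/q_s$ has mean at most $M$. Lemma 2, with $d+1$ half-spaces, and Jensen's inequality give
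$$n-\mathbb E|X-x^*|^2\le120\ln(2d+2)\ln(eM).$$
Adding $|b-x^*|^2$ to the left side gives $\tau$, which proves the first bound.

If $l\ge0$, then $sK\subset K$ for $s\ge1$. The identity in Lemma 2 gives $n\le\mathbb E|X|^2$, whence $\tau\le|b|^2\le2\ln(1/\ell)$. □

The product of logarithms is attained. Take $\Sigma=\mathrm I$ and $l_i=-h$, with $h$ chosen so that $L=\ln(1/\ell)=\ln M$ lies in $[1,\sqrt d\,]$. With $\lambda=\phi(h)/\Phi(h)$, we have $\tau=d\lambda(h+\lambda)\sim2L\ln(d/L)$ as $d\to\infty$.

## 3 STRONGLY EFFICIENT ESTIMATION OF THE GAUSSIAN TAIL

Fix an integer $t\ge\max(\tau,1)$ and $\delta\in(0,\frac12]$. Let $N=4t+1$. Draw independent $Z_1,\dots,Z_N$, solve (3) at $0$ and at each $Z_i/2$, and define the *pilot subspace*

$$W=\operatorname{span}\{u(0),u(Z_1/2),\dots,u(Z_N/2)\}.\tag{8}$$

We first show that $X$ has no very thin direction orthogonal to $W$.

**Lemma 3 (Pilot Subspace)** *With probability at least $1-\delta$, every unit vector $\xi\perp W$ satisfies $\operatorname{Var}(\xi\cdot X)\ge c\,\delta^5/t^8$.*

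*Proof.* Let $\beta=\delta^{3/2}/(33600\,t^3)$. Let $E$ be the span of the eigenvectors of $\operatorname{Cov}(X)$ with eigenvalue at most $\beta^2$, and let $\Pi_E$ be the projection onto $E$. Each such eigenvalue contributes at least $\frac12$ to $\tau$, so $\dim E\le2t$. If $E=\{0\}$ there is nothing to prove.

Fix a unit vector $\theta\in E$. Let $\psi_0:\mathbb R\to[0,1]$ be nondecreasing, with a bounded continuous derivative that is at least $\frac15$ on $[-2,2]$. Apply Lemma 1(b) to $\psi(x)=\psi_0(\theta\cdot x/\beta)$. Chebyshev's inequality gives $\mathbb E\psi_0'(\theta\cdot\bar X/\beta)\ge\frac17$. Hence

$$(\theta\cdot y)_+\le7\beta\big(t+|\mu\cdot y|+V(y)_+\big),\qquad \mu=\mathbb E[\psi(\bar X)\bar X],$$

and $|\mu|\le1$ because $\operatorname{Cov}(X)\preceq\mathrm I$.

Take $y=\bar p(sZ)=sZ-\bar u(sZ)$ with $s\in\{0,\frac12\}$. By Lemma 1(d), the bracket has mean at most $t+\frac12+\sqrt{3t}+\frac32t\le5t$. Summing over both signs of an orthonormal basis of $E$ gives $\mathbb E|\Pi_E\bar p(sZ)|\le140\beta t^2$.

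The vectors
$$r_i=u(Z_i/2)-u(0)=Z_i/2-\bar p(Z_i/2)+\bar p(0)$$
belong to $W$. By the last bound and Lemma 1(d),
$$\mathbb E|\Pi_E(r_i-Z_i/2)|\le280\beta t^2,\qquad \mathbb E|r_i|^2\le12t.$$

Let $\Gamma$ be the matrix with columns $\Pi_EZ_i$, written in an orthonormal basis of $E$. The inverse Wishart formula gives
$$\mathbb E\operatorname{tr}(\Gamma\Gamma^\top)^{-1}=\frac{\dim E}{N-\dim E-1}\le1.$$
Apply Markov's inequality three times, using $N\le5t$. With probability at least $1-\delta$,

$$\Gamma\Gamma^\top\succeq\frac\delta4\,\mathrm I,\qquad \sum_i|\Pi_E(r_i-Z_i/2)|\le\frac{\sqrt\delta}8,\qquad \sum_i|r_i|^2\le\frac{180t^2}\delta.$$

On this event, let $R$ be the matrix with columns $r_i$. Write a unit vector $\xi\perp W$ as $\xi_1+\xi_2$, with $\xi_1\in E$ and $\xi_2\perp E$. Since $R^\top\xi=0$,

$$\frac{\sqrt\delta}8\,|\xi_1|\le|R^\top\xi_1|=|R^\top\xi_2|\le t\sqrt{180/\delta}\;|\xi_2|.$$

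Thus $|\xi_2|\ge c\delta/t$, and $\operatorname{Var}(\xi\cdot X)\ge\beta^2|\xi_2|^2$. □

To turn this variance bound into a density bound, we need a dilation inequality. Let $U$ be convex on $\mathbb R^{n'}$ and finite on a nonempty open set. Put
$$f(s)=\mathbb Ee^{-sU(Z/s)}=s^{n'}\int e^{-sU(y)}\phi(sy)\,dy,\qquad s>0.$$
The function $sU(z/s)$ is jointly convex in $(s,z)$, so $f$ is log-concave (Prékopa 1973). The tangent to $\ln f$ at $s=1$ gives

$$f(s)\le f(1)\exp\Big((s-1)\big(n'-\mathbb E|X'|^2-\mathbb EU(X')\big)\Big),\qquad X'\sim e^{-U}\phi/f(1).\tag{9}$$

**Lemma 4 (Dimension-Free Density Bound)** *Let $\rho\phi$ be a probability density with $\rho$ log-concave. Suppose that it has mean zero, effective dimension at most $t$, and covariance at least $\kappa\,\mathrm I$, where $t\ge1$ and $0<\kappa\le1$. Then, almost everywhere,*
$$\rho\le4e^{2t}(192\,t/\kappa)^{6t}.$$

*Proof.* Use the notation of Section 2 for this density, so that $\rho=e^{-V}/\mathbb Ee^{-V(Z)}$ almost everywhere. We first show that

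$$V(y)\le t\qquad\text{whenever }|y|\le\sqrt\kappa/4.\tag{10}$$

The set $\{\mathbb E[\psi(\bar X)\bar X]:0\le\psi\le2,\ \mathbb E\psi(\bar X)=1\}$ is convex and compact. Its support function at a unit vector $\theta$ is at least $\mathbb E|\theta\cdot\bar X-\mathrm{med}|$, where $\mathrm{med}$ is the median of $\theta\cdot\bar X$. To see this, take $\psi=2\,\mathbb I\{\theta\cdot x>\mathrm{med}\}$. A univariate log-concave density is bounded by the reciprocal of its standard deviation (Lovász and Vempala 2007, Lemma 5.5), so this expectation is at least $\sqrt\kappa/4$. Every $y$ in (10) therefore lies in the set, and Jensen's inequality gives
$$V(y)\le\mathbb E\big[\psi(\bar X)(V(\bar X)+t)\big]-t\le t.$$

Let $\eta=\sqrt{\kappa/(192t)}<1/e$. The map $S=T+\eta v$ is a bi-Lipschitz bijection, and $S(z)=z-(1-\eta)v(z)$. Changing variables and using convexity,

$$\mathbb Ee^{-2V(Z/2)}\ge\mathbb E\Big[e^{-V(T)-V(\eta v)}\,\det\nabla S\;\frac{\phi(S)}{\phi(Z)}\Big].\tag{11}$$

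The three terms of $\zeta=(V(T)+t)+|v|^2+\operatorname{tr}(\mathrm I-H)$ are nonnegative, and $\mathbb E\zeta\le3t$ by Lemma 1. Hence the event $\{\zeta\le12t,\ Z\cdot v(0)\ge0\}$ has probability at least $\frac14$. On this event:

- $|\eta v|\le\sqrt\kappa/4$, so $V(\eta v)\le t$ by (10);
- $Z\cdot v\ge0$, because $v$ is monotone, so $\phi(S)/\phi(Z)\ge e^{-|v|^2/2}$;
- $\det\nabla S\ge\eta^{\operatorname{tr}(\mathrm I-H)}$, because $1-(1-\eta)x\ge\eta^x$ on $[0,1]$.

The integrand in (11) is then at least $\eta^\zeta\ge\eta^{12t}$. By (9) with $s=2$, the left side of (11) is at most $e^t\,\mathbb Ee^{-V(Z)}$. Thus $\mathbb Ee^{-V(Z)}\ge\frac14e^{-t}\eta^{12t}$, and $V\ge-t$ completes the proof. □

We can now define the estimator. Let $r=\dim W$, and let the columns of the matrix $O$ be an orthonormal basis of $W$. Let $G$ have $k$ independent columns, each standard normal in $W^\perp$. Define the log-concave function

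$$h(z,w)=\phi(z)\,e^{-F(Oz+Gw)},\qquad z\in\mathbb R^r,\ w\in\mathbb R^k.$$

Let $B$ be the unit ball of $\mathbb R^k$, and let $\sigma$ be the uniform probability on its boundary. Put

$$\tilde\ell=\iint h(z,\omega)\,dz\,\sigma(d\omega),\qquad \tilde\ell_B=\frac1{\operatorname{vol}B}\int_{\mathbb R^r\times B}h.\tag{12}$$

The first integral is the estimator, and the second will be used to compute it. Note that $\int h(z,w)\,dz=\ell\rho(Gw)$, where $\rho\phi$ is the marginal density of $X$ on $W^\perp$. The function $\rho$ is log-concave by Prékopa's theorem. If $W^\perp=\{0\}$, then $\rho=1$.

**Theorem 3 (Uniformly Bounded Relative Error)** *Under Assumption 1, $\mathbb E[\tilde\ell\mid W]=\ell$. Let $\Lambda=C_0\,t\ln(t/\delta)$, with $C_0$ a sufficiently large absolute constant. With probability at least $1-\delta$ over the pilot, the following hold conditionally on $W$ for every $k\ge4\Lambda^2$:*

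$$\int\rho^2\phi\le e^\Lambda,\qquad \operatorname{Var}(\tilde\ell)\le\frac{C\Lambda^2}k\,\ell^2,\qquad \mathbb E\tilde\ell_B\le2\ell.$$

*Proof.* For each unit vector $\omega$, the vector $G\omega$ is standard normal in $W^\perp$. This gives unbiasedness.

Work on the event of Lemma 3. The marginal on $W^\perp$ has effective dimension at most $t$, because $\mathrm I-\operatorname{Cov}(X)\succeq0$. Since $x^*=-u(0)\in W$, its mean $b'$ satisfies
$$|b'|^2\le|b-x^*|^2=|\bar u(0)|^2\le3t.$$
Lemma 4, applied to the centered marginal, gives
$$\rho(y)\le\exp\big(Ct\ln(t/\delta)+b'\cdot y-|b'|^2/2\big)\quad\text{almost everywhere}.$$
Squaring and integrating proves the first bound. We take $C_0$ large enough that $\Lambda\ge t$.

Let $c_j$ be the squared $L^2(\phi)$ norm of the degree-$j$ Hermite component of $\rho$, so that $c_0=1$. For $0\le s\le1$, hypercontractivity (Nelson 1973), followed by Jensen's inequality under $\rho\phi$, gives

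$$\sum_jc_js^j\le\Big(\int\rho^{1+s}\phi\Big)^{2/(1+s)}\le e^{2s\Lambda}.\tag{13}$$

Let $\alpha=\omega\cdot\omega'$ for independent $\omega,\omega'\sim\sigma$. Given $\omega$ and $\omega'$, the vectors $G\omega$ and $G\omega'$ have correlation $\alpha$. The odd moments of $\alpha$ vanish, so

$$\operatorname{Var}(\tilde\ell/\ell)=\mathbb E\sum_{j\ge1}c_{2j}\alpha^{2j}\le\Lambda^2\,\mathbb E\big[\alpha^2e^{2+2\Lambda|\alpha|}\big].$$

Here we used (13) with $s=1/\Lambda$ when $|\alpha|\le1/\Lambda$, and with $s=|\alpha|$ otherwise. The even moments of $\sqrt k\,\alpha$ are at most those of a standard normal variable. Since $e^{|x|}\le2\cosh x$ and $k\ge4\Lambda^2$, the right side is at most $C\Lambda^2/k$.

For the last bound, apply (9) to $U=-\ln\rho$. The coefficient of $s-1$ is at most $t+\ln\int\rho^2\phi\le2\Lambda$. For $0<x\le1$, Jensen's inequality then gives
$$\mathbb E\rho(xZ)\le f(1/x)^x\le e^{2\Lambda(1-x)}\le x^{-2\Lambda}.$$
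In polar coordinates, $\mathbb E\tilde\ell_B/\ell\le\int_0^1kx^{k-1-2\Lambda}\,dx\le2$. □

## 4 STRONGLY EFFICIENT SIMULATION

It remains to evaluate $\tilde\ell$ and to simulate from its integrand. Let $D=r+k$. We use two known results.

**Rounding** (Awerbuch and Kleinberg 2008). Given a convex body in $\mathbb R^D$, one can find $D+1$ of its points, using $O(D^2\ln D)$ linear optimizations over the body, such that every point of the body is an affine combination of them with coefficients in $[-2,2]$. Mapping these points to the vertices of a regular simplex places the body between concentric balls of radii $1$ and $2D(D+1)$.

**Log-concave integration and sampling** (Lovász and Vempala 2006, Kook and Vempala 2025). Let $f$ be an integrable log-concave function on $\mathbb R^D$. Suppose that $\{f\ge e^{-10D}\max f\}$ lies between known concentric balls of radii $1$ and $R$. Then $(DR/\eta)^{O(1)}$ evaluations of $f$ and arithmetic operations suffice to estimate $\int f$ to relative error $\eta$ with probability $1-\eta$, or to simulate from $f/\int f$ to total variation error $\eta$.

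These results apply to $h$ on the solid cylinder $\mathbb R^r\times B$. The estimator is an integral over its boundary, which is not convex, so we pass from one to the other by rejection.

Let $o=(z_0,w_0)$ maximize $h$ on the solid cylinder, and put
$$\mathcal S=\{(z,\omega):|\omega|=1,\ w_0\cdot\omega\le\tfrac12\}.$$
If a point $x$ lies on the open segment from $o$ to some $x^+=(z,\omega)\in\mathcal S$ with $h(x^+)>0$, then $x^+$ is unique, and we set

$$\chi(x)=\frac{h(x^+)}{2(1-w_0\cdot\omega)\,h(x)}.\tag{14}$$

Otherwise we set $\chi(x)=0$. Log-concavity gives $h(x)\ge\min\{h(o),h(x^+)\}=h(x^+)$, so $\chi\le1$.

---

**Algorithm 1: Estimation of $\ell$ and simulation from $\pi$.**

**Require:** $F$; an integer $t\ge\max(\tau,1)$; a tolerance $\delta\in(0,\frac12]$.

1. Compute the pilot subspace (8).
2. Simulate $G$ with $k=\lceil C_1\Lambda^2/\delta^4\rceil$ columns, where $C_1$ is a large absolute constant.
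3. Find $o$, and round the body $\{x\in\mathbb R^r\times B:h(x)\ge e^{-10D}h(o)\}$.
4. Compute an estimate $\hat\ell_B$ of $\tilde\ell_B$, with relative error and failure probability at most $\delta$.
5. Simulate $J=\lceil\delta^{-4}\rceil$ independent points from the density proportional to $h$ on $\mathbb R^r\times B$, each to total variation error $\delta/J$.
6. Accept each point $x$ with probability $\chi(x)$. Let $\hat\alpha$ be the fraction accepted, and let $(z,\omega)=x^+$ for the first accepted point.

**return** $\hat\ell=(2D/k)\,\hat\alpha\,\hat\ell_B$ and $\hat X=Oz+G\omega$.

---

If $h$ vanishes almost everywhere on the solid cylinder, or no point is accepted, the algorithm returns zeros.

**Theorem 4 (Strong Efficiency in Any Dimension)** *Suppose Assumption 1 holds. Let $t\ge\max(\tau,1)$ be an integer and let $0<\varepsilon<1$. With $\delta=c\varepsilon$, Algorithm 1 satisfies*

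$$\mathbb P\big(|\hat\ell/\ell-1|>\varepsilon\big)\le\varepsilon,\qquad \sup_{\mathcal A}\big|\mathbb P(\hat X\in\mathcal A)-\pi(\mathcal A)\big|\le\varepsilon.$$

*It uses $4t+2$ exact solutions of (3). Its remaining work is at most $(2t/\varepsilon)^C$ normal draws, evaluations of $F$, scalar or vector operations, and exactly solved convex programs in at most $(2t/\varepsilon)^C$ variables. The constants $c$ and $C$ do not depend on $n$, $F$ or $\ell$.*

*Proof.* The operation count follows from the two quoted results, since $D$ and $J$ are polynomial in $t/\delta$.

Condition on a pilot for which Theorem 3 holds. For a Borel set $\mathcal A\subset\mathbb R^n$, let $\nu(\mathcal A)$ be the first integral in (12) restricted to $Oz+G\omega\in\mathcal A$. Let $\nu_0(\mathcal A)$ be its further restriction to $\mathcal S$, and put $\tilde\ell_0=\nu_0(\mathbb R^n)$. As in Theorem 3, $\mathbb E\nu(\mathcal A)=\ell\pi(\mathcal A)$.

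The cap $\{w_0\cdot\omega>\frac12\}$ has $\sigma$-measure at most $e^{-k/8}$. Although it depends on $G$, the Cauchy–Schwarz inequality gives

$$\mathbb E(\tilde\ell-\tilde\ell_0)\le\ell\,e^{-k/16}\,\mathbb E\Big(\int\rho(G\omega)^2\sigma(d\omega)\Big)^{1/2}\le\ell\,e^{\Lambda/2-k/16}\le\delta^2\ell.$$

Theorem 3 also gives $\mathbb E|\tilde\ell-\ell|\le\delta^2\ell$. By Markov's inequality, with probability at least $1-4\delta$,

$$|\tilde\ell_0-\ell|+(\tilde\ell-\tilde\ell_0)\le\delta\ell,\qquad \tilde\ell_B\le2\ell/\delta.\tag{15}$$

Fix $G$ satisfying (15). Since $\tilde\ell>0$, the convex set $\{h>0\}\cap(\mathbb R^r\times B)$ lies in no hyperplane. The body in step 3 therefore has nonempty interior.

In the coordinates $x=o+s(x^+-o)$, with $0<s<1$ and $x^+=(z,\omega)\in\mathcal S$, the volume element is
$$dx=k\operatorname{vol}(B)\,s^{D-1}(1-w_0\cdot\omega)\,ds\,dz\,\sigma(d\omega).$$
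By (14), every bounded measurable $g$ satisfies

$$\frac1{\operatorname{vol}B}\int h(x)\chi(x)g(x^+)\,dx=\frac k{2D}\int_{\mathcal S}h\,g\,dz\,d\sigma.\tag{16}$$

We may replace the samples in step 5 by exact ones at a cost of $\delta$ in probability. By (15), (16) and $k\ge r$, each is then accepted with probability
$$\alpha_0=\frac{k\tilde\ell_0}{2D\tilde\ell_B}\ge\frac\delta{16}.$$
Chebyshev's inequality gives $|\hat\alpha/\alpha_0-1|\le\delta$ except with probability $16\delta$. Combining this with step 4 and (15), we get $|\hat\ell/\ell-1|\le C\delta$ except with probability $C\delta$.

By (16), given that some point is accepted, $\hat X$ has law $\nu_0/\tilde\ell_0$. By (15),
$$\nu_0(\mathcal A)/\tilde\ell_0\le\nu(\mathcal A)/\ell+\delta.$$
Averaging over $G$ and adding the failure probabilities, including that of the pilot, gives $\mathbb P(\hat X\in\mathcal A)\le\pi(\mathcal A)+C\delta$. The same bound for the complement of $\mathcal A$ completes the proof. □

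For the normal tail, $AO$ and $AG$ are computed once, after which an evaluation of $h$ takes $O(dD)$ arithmetic operations. The perturbed pilot programs have at most $6\tau$ active constraints on average, by Theorem 1. The only Markov chains are those inside steps 4 and 5, and the bounds on their lengths depend only on $t$ and $\varepsilon$.

A valid $t$ can also be found by simulation. Let
$$\xi=\tfrac12[I(3Z)+I(-3Z)]-I(0)\ge0.$$
Then $\mathbb E\xi=\Delta(3)-\Delta(0)$, and convexity of $\Delta$ gives $\tau/2\le2m(2)\le\mathbb E\xi\le9m(3)$. Since $I$ is convex with 1-Lipschitz gradient,
$$|u(y)-u(0)|^2\le2[I(y)-I(0)-u(0)\cdot y].$$
Applied at $y=\pm3Z$, this gives $|\nabla\xi|^2\le18\xi$, so $\operatorname{Var}\xi\le18\,\mathbb E\xi$ by the Poincaré inequality. Thus $O(1/\varepsilon)$ further solutions of (3) yield, with probability $1-\varepsilon$, a valid $t=O(1+m(3))$.

## 5 EXAMPLE: DOWN-AND-OUT CALL OPTION

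Consider the digital barrier option of (Botev, Mackinlay, and Chen 2017), monitored at $d\ge2$ equally spaced dates $t_1<\dots<t_d$. Its undiscounted price is (1) with $\Sigma_{ij}=\min\{t_i,t_j\}$. For $i<d$, the barrier gives a threshold $l_i$ that is affine in $t_i$. The strike determines $l_d$.

**Proposition 1 (Effective Dimension of the Option)** *For every strike, barrier, interest rate and volatility, $\tau\le12+4\ln d$.*

*Proof.* Let $y$ solve the program in (2) with threshold $l-2Y$. The optimality conditions give $y_i=\sum_j\lambda_j\min\{t_i,t_j\}$ with $\lambda_j\ge0$. So $y$ is a concave majorant of the points $(t_i,l_i-2Y_i)$.

If a constraint $i<d$ is active, its point must therefore lie on the least concave majorant of the first $d-1$ points. These points form a random walk with $d-2$ independent and identically distributed normal steps, and almost surely no three are collinear. The concave majorant of such a walk has on average $\sum_{j=1}^{d-2}1/j$ linear pieces (Sparre Andersen 1954), and it has one more vertex than it has pieces. Allowing for the last constraint gives $m(2)\le3+\ln d$. Now apply Theorem 1. □

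Algorithm 1 thus prices the option, and simulates a path with positive payoff, in a number of operations polynomial in $\ln d$ and $1/\varepsilon$, however far the contract is out of the money.

## 6 EXTENSION TO SMOOTH DOMAINS AND POSTERIOR DISTRIBUTIONS

Theorems 1, 3 and 4 apply unchanged to any closed convex failure domain of positive probability, such as $K=\{z:g(z)\ge0\}$ with concave components $g_j$. Suppose that the boundary of $K$ is $C^2$. At a point at distance $\beta>0$ from $K$, the eigenvalues of $\nabla u$ are $1$ and $\beta\kappa_i/(1+\beta\kappa_i)$, where the $\kappa_i$ are the principal curvatures at the nearest point of $K$. Evaluating these quantities at $2Z$, Theorem 1 gives

$$\tau\le4\,\mathbb E\Big[\mathbb I\{2Z\notin K\}\Big(1+\sum_i\frac{\beta\kappa_i}{1+\beta\kappa_i}\Big)\Big].$$

In the asymptotic formula of (Breitung 1984), each curvature multiplies the analogue of $M$ by $(1+\beta\kappa_i)^{1/2}$. Here it adds at most a constant to $\tau$, however large $\beta$ is.

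The same theorems cover Bayesian models with a finite-dimensional Gaussian prior and a log-concave likelihood $e^{-F}$. Then $\pi$ is the posterior, $\ell$ is the marginal likelihood, and (3) computes a posterior mode under a shifted prior mean. If $F$ is quadratic with Hessian eigenvalues $\mu_i$, then
$$\tau=m(s)=\sum_i\frac{\mu_i}{1+\mu_i}.$$
Theorem 4 shows that the effective dimension controls the operation count for every convex $F$, with no assumption on its smoothness, the noise level or the amount of data.

## 7 CONCLUSIONS

We have shown that a convex Gaussian rare event can be estimated and simulated with a number of convex programs polynomial in its effective dimension, uniformly in the ambient dimension and the probability. The effective dimension is controlled by counts of active constraints. For the normal tail it is also at most of order $\ln(2d)\ln(eM)$.

The result has three limits. It requires convexity. It counts each convex program as one operation, although the time a solver needs will depend on the size and conditioning of the program. Finally, the polynomial has high degree, and we make no claim about practical running times. The unbiased estimator (12) can be combined with any low-dimensional integration method, which is a natural starting point for an implementation.

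## REFERENCES

Agapiou, S., O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart. 2017. "Importance Sampling: Intrinsic Dimension and Computational Cost". *Statistical Science* 32:405–431.

Andrieu, C., A. Lee, S. Power, and A. Q. Wang. 2024. "Explicit Convergence Bounds for Metropolis Markov Chains: Isoperimetry, Spectral Gaps and Profiles". *Annals of Applied Probability* 34. arXiv:2211.08959.

Awerbuch, B., and R. Kleinberg. 2008. "Online Linear Optimization and Adaptive Routing". *Journal of Computer and System Sciences* 74:97–114.

Bardsley, J. M., A. Solonen, H. Haario, and M. Laine. 2014. "Randomize-Then-Optimize: A Method for Sampling from Posterior Distributions in Nonlinear Inverse Problems". *SIAM Journal on Scientific Computing* 36:A1895–A1910.

Botev, Z. I. 2017. "The Normal Law under Linear Restrictions: Simulation and Estimation via Minimax Tilting". *Journal of the Royal Statistical Society, Series B* 79:125–148.

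Botev, Z., D. Mackinlay, and Y.-L. Chen. 2017. "Logarithmically Efficient Estimation of the Tail of the Multivariate Normal Distribution". In *Proceedings of the 2017 Winter Simulation Conference*.

Breitung, K. 1984. "Asymptotic Approximations for Multinormal Integrals". *Journal of Engineering Mechanics* 110:357–366.

Caffarelli, L. A. 2000. "Monotonicity Properties of Optimal Transportation and the FKG and Related Inequalities". *Communications in Mathematical Physics* 214:547–563.

Chattopadhyay, E., A. De, and R. A. Servedio. 2019. "Simple and Efficient Pseudorandom Generators from Gaussian Processes". In *34th Computational Complexity Conference*.

Cousins, B., and S. Vempala. 2018. "Gaussian Cooling and $O^*(n^3)$ Algorithms for Volume and Gaussian Volume". *SIAM Journal on Computing* 47:1237–1273.

Cui, T., J. Martin, Y. M. Marzouk, A. Solonen, and A. Spantini. 2014. "Likelihood-Informed Dimension Reduction for Nonlinear Inverse Problems". *Inverse Problems* 30:114015.

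De, A., S. Nadimpalli, and R. A. Servedio. 2023. "Gaussian Approximation of Convex Sets by Intersections of Halfspaces". arXiv:2311.08575.

Fradelizi, M. 1997. "Sections of Convex Bodies through Their Centroid". *Archiv der Mathematik* 69:515–522.

Hashorva, E., and J. Hüsler. 2003. "On Multivariate Gaussian Tails". *Annals of the Institute of Statistical Mathematics* 55:507–522.

Klartag, B., and O. Regev. 2011. "Quantum One-Way Communication Can Be Exponentially Stronger Than Classical Communication". In *43rd ACM Symposium on Theory of Computing*. arXiv:1009.3640.

Kook, Y., and S. S. Vempala. 2025. "Sampling and Integration of Logconcave Functions by Algorithmic Diffusion". In *57th ACM Symposium on Theory of Computing*.

Li, M., H. Reimann, T. Schorlepp, and G. Stadler. 2026. "Beyond Exponential Tilting: Sharp Asymptotics and Improved Importance Sampling for Rare Events". arXiv:2610.27434.

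Lovász, L., and S. Vempala. 2006. "Fast Algorithms for Logconcave Functions: Sampling, Rounding, Integration and Optimization". In *47th IEEE Symposium on Foundations of Computer Science*, 57–68.

Lovász, L., and S. Vempala. 2007. "The Geometry of Logconcave Functions and Sampling Algorithms". *Random Structures and Algorithms* 30:307–358.

McCann, R. J. 1997. "A Convexity Principle for Interacting Gases". *Advances in Mathematics* 128:153–179.

Meyer, M., and M. Woodroofe. 2000. "On the Degrees of Freedom in Shape-Restricted Regression". *Annals of Statistics* 28:1083–1104.

Nazarov, F. 2003. "On the Maximal Perimeter of a Convex Set in $\mathbb R^n$ with Respect to a Gaussian Measure". In *Geometric Aspects of Functional Analysis*, 169–187. Springer.

Nelson, E. 1973. "The Free Markoff Field". *Journal of Functional Analysis* 12:211–227.

Prékopa, A. 1973. "On Logarithmic Concave Measures and Functions". *Acta Scientiarum Mathematicarum* 34:335–343.

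Sparre Andersen, E. 1954. "On the Fluctuations of Sums of Random Variables II". *Mathematica Scandinavica* 2:195–223.

Wang, Q., A. Katsevich, and S. Tong. 2026. "Geometry-Informed Importance Sampling for Rare Events". arXiv:2610.27442.
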